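# A Direct Proof of Consistency for *p*-Learning of High-Dimensional Moral Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The *p*-learning algorithm of Xu, Jia, and Liang (2019) estimates the moral graph of a Bayesian network from mixed gaussian and multinomial data. Its consistency theorem was derived from the theory of sure independence screening. This note gives a direct proof, whose only probabilistic tools are the Bernstein and matrix Chernoff inequalities. The identifiability condition forces the screened neighborhoods to be small and, with high probability, nonrandom, so it suffices to analyze one fixed regression. The proof covers the whole stated range of dimension, sparsity, and signal strength, and it dispenses with several of the original conditions. The curvature constant is taken to be bounded away from zero, and an example shows that the theorem fails if it is left unrestricted.

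## 1. Introduction

The moral graph of a Bayesian network joins each variable to the members of its Markov blanket. When the number of variables $p$ exceeds the sample size $n$, an edge cannot be tested by conditioning on all the remaining variables. The PC algorithm (Kalisch & Bühlmann, 2007), $\psi$-learning (Liang, Song, & Qiu, 2015), and *p*-learning (Xu, Jia, & Liang, 2019; hereafter XJL) therefore work with reduced conditioning sets.

The main result of XJL, their theorem 2, states that *p*-learning is consistent. Theirs is the only proof known to us. It uses five lemmas, three of which are adapted or restated from theorems 1, 4, and 5 of Fan and Song (2010) and thus rest on empirical process theory. Writing out those citations would still leave three points to settle. The cited bound concerns fixed predictors, whereas the algorithm selects them from the data. The Euclidean error of a fit with $q$ predictors is typically of order $\sqrt{q/n}$, which can exceed the signal. Finally, Fan and Song obtain the required exponent for logistic responses but a smaller one for linear responses.

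In this note, we replace that theory by three observations.

1. Each predictor with a nonzero coefficient lowers the population risk by a definite amount, so neighborhoods are small. This is a backward version of the potential arguments of Wang (2009) and Bresler (2015).
2. A fixed regression can be estimated coordinate by coordinate with one approximate Newton step. The use of self-concordance for this purpose is due to Bach (2010). We adjust the step by the relaxation method of Agmon (1954) and count its outcomes as in sample compression (Littlestone & Warmuth, 1986).
3. The sample algorithm then makes the same choices as its population version, as in Kalisch and Bühlmann (2007). Fan and Song (2010, section 5.3) also noted that screening is exact when the marginal signals have a gap.

Section 2 fixes notation and lists the results we cite. Section 3 gives the algorithm and the conditions, section 4 the example, and section 5 a discussion of scope. The proofs are in the appendix.

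## 2. A Brief Review of Graphs and Regressions

Let $X_1,\dots,X_p$ form a Bayesian network. A *v-structure* consists of two nonadjacent nodes with a common child. The *moral graph* is obtained by joining all such pairs and dropping directions. We write $E_{mb}$ for its edge set and $S_i$ for the set of neighbors of $i$. A discrete variable has a bounded number of levels and is coded by the indicators of its nonbaseline levels. The symbol $|\cdot|$ denotes cardinality, the Euclidean norm, or the Frobenius norm.

The regression of $X_i$ on $X_C$ has linear predictor $\theta=Z\xi$, where $Z=I\otimes(1,X_C^T)$ has one row for each coordinate of $X_i$. Its loss is $\psi(\theta)-X_i\cdot\theta$, with $\psi(\theta)=\theta^2/2$ for a continuous response and $\psi(\theta)=\log(1+\sum_r e^{\theta_r})$ for a discrete one. In both cases,

$$0\prec\psi''\preceq I,\qquad e^{-2|u|}\psi''(\theta)\preceq\psi''(\theta+u)\preceq e^{2|u|}\psi''(\theta).\tag{2.1}$$

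Indeed, in the discrete case $z^T\psi''(\theta)z=\min_c\sum_r\pi_r(z_r-c)^2$, where $\pi_r$ are the class probabilities and $z_r=0$ at the baseline. A shift by $u$ changes each $\pi_r$ by a factor of at most $e^{2|u|}$.

Let $\xi^*$ minimize the risk (the expected loss), let $L_i(C)$ be the minimum, and let $H=E[Z^T\psi''(Z\xi^*)Z]$ be the Hessian there. Write $\beta_{ij|C}$ for the coefficient block of $X_j$ in the regression on $C\cup\{j\}$, and put $\gamma_{ij}=\beta_{ij|\emptyset}$.

Call a regression *exact* if its residual $\varepsilon=X_i-\psi'(Z\xi^*)$ is independent of $X_C$ (continuous response) or has mean zero given $X_C$ (discrete response). In the gaussian-multinomial model of Lee and Hastie (2015), each full conditional distribution is a gaussian linear or multiclass logistic regression. Hence a regression is exact if $C\supseteq S_i$. It is also exact if $X_i$ is independent of $X_C$.

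We cite three standard results.

- *Bernstein's inequality.* A sum of independent centered variables, bounded by $R$ and of total variance at most $\sigma^2$, exceeds $x>0$ with probability at most $\exp\{-x^2/(2\sigma^2+2Rx/3)\}$.
- *Matrix Chernoff inequality* (Tropp, 2012, theorem 1.1). Let $J$ be a sum of independent positive semidefinite $d\times d$ matrices with eigenvalues at most $R$. If $EJ\succeq\mu I$, then $P\{\lambda_{\min}(J)\le\mu/2\}\le de^{-\mu/(8R)}$.
- *Clique separators* (Gilbert, Rose, & Edenbrandt, 1984). Suppose a graph on $N$ nodes is chordal, meaning that every cycle of length at least four has a chord. Then it has a clique whose removal leaves components of at most $N/2$ nodes.

## 3. Learning Moral Graphs by Thresholding

### 3.1 The Algorithm.

The theorem of XJL concerns the following form of the algorithm, in which tests are performed by thresholding maximum likelihood estimates from $n$ independent observations.

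**Algorithm 1.**

a. Set $\hat A_i=\{j\ne i:|\hat\gamma_{ij}|>\eta_n\}$, and cut it down to $n/(c_{n1}\log n)$ elements if it is larger.

b. Set $\hat B_i=\{j\notin\hat A_i\cup\{i\}:\hat A_i\cap\hat A_j\neq\emptyset\}$, and cut it down to $n/(c_{n2}\log n)$ elements if it is larger.

c. For each ordered pair, let $\hat C_{ij}$ be the smaller of $(\hat A_i\cup\hat B_i)\setminus\{j\}$ and $(\hat A_j\cup\hat B_j)\setminus\{i\}$, taking the first in a tie. Output $\hat E_{mb}=\{(i,j):|\hat\beta_{ij|\hat C_{ij}}|>\zeta_n\}$.

Here $c_{n1}$ and $c_{n2}$ are fixed, and the cutting rule will not matter. The thresholds are $\eta_n=c_2n^{-\kappa}/2$ and $\zeta_n=c_6n^{-\kappa}/2$, where $c_2,c_6\in(0,c_0]$ are signal bounds supplied by condition D below. The population counterparts of the two sets are

$$A_i=\{j\ne i:\gamma_{ij}\ne0\},\qquad B_i=\{j\notin A_i\cup\{i\}:A_i\cap A_j\ne\emptyset\}.$$

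### 3.2 Consistency of the Algorithm.

Fix $0<\kappa<1/2$ and $\alpha>0$, and put $a_0=(1-2\kappa)\alpha/(\alpha+2)$. We keep the labels of XJL and list only what we use. Constants are uniform in $n$, in the nodes, and in all regressions with $O(n/\log n)$ predictors.

**A.** *Faithfulness:* The distribution is gaussian-multinomial and faithful to the moral graph. As in section 3.2 of XJL, conditional independence is identified with a vanishing coefficient. Thus, $C$ separates $i$ from $j$ if and only if $X_i\perp X_j\mid X_C$, if and only if $\beta_{ij|C}=0$.

**B.** *High dimensionality:* $p=O(\exp(n^\delta))$ with $0\le\delta<a_0$.

**C.** *Sparsity:* $\max_i|S_i|=O(n^b)$ with $0\le b<a_0$.

**D.** *Identifiability:* Every nonzero $\beta_{ij|C}$ has norm at least $c_0n^{-\kappa}$.

**E3.** *Curvature:* The minimizer $\xi^*$ exists, and near it the excess risk is at least $V_n|\xi-\xi^*|^2$.

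**E4.** *Tails:* $P(|X_j|>x)\le m_1\exp(-m_0x^\alpha)$ for large $x$.

**E6.** *Covariance:* $\Sigma=\operatorname{Var}(X)$ satisfies $\lambda_{\max}(\Sigma)=O(n^\tau)$ with $\tau<1-2\kappa$.

XJL call the $V_n$ positive constants, and their rates do not involve them. We read this as $v:=2\inf_nV_n>0$, so that $H\succeq vI$. Fan and Song (2010) state such a uniform bound explicitly in their condition C′.

Under these conditions, theorem 1 in the appendix shows that for every $a<a_0$ and all large $n$,

$$P(\hat E_{mb}=E_{mb})\ge1-\exp(-n^a).\tag{3.1}$$

This gives theorem 2 of XJL with a rate. Their conditions E1, E2, and E5, the remaining parts of E4 and E6, and the assumption on $K_n$ are not needed.

## 4. An Example

The theorem is false if $V_n$ may decay freely. Let $1/3<\kappa<1/2$ and $s=n^{-\kappa}$. Consider the gaussian chain $X_1\to X_2\to X_3$ with zero means, unit variances, and successive correlations $1/2$ and $\sqrt{1-s}$. Then $\beta_{13|2}=\beta_{31|2}=0$ and $\beta_{21|3}=2s/(3+s)$, while all other slopes tend to $1/2$ or $1$. All the conditions of XJL hold with $\alpha=2$, $K_n=\log n$, and $V_n$ of order $s$.

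With probability tending to one, step a retains every pair. Given the predictors, $\hat\beta_{13|2}$ is centered normal with variance $3/(4s\chi^2_{n-2})$. Its standard deviation is of order $n^{(\kappa-1)/2}$, which dominates $n^{-\kappa}$. The false edge $(1,3)$ is therefore selected with probability tending to one.

## 5. Discussion

Two features of condition A deserve mention. First, the identification of independence with a zero coefficient is automatic for gaussian data. For mixed data it is part of the hypothesis, since a regression that omits members of the blanket need not be exact.

Second, faithfulness to the moral graph, which is the condition XJL state, excludes v-structures, although step b is designed for them. We therefore add theorem 2, which assumes faithfulness to the directed graph instead. It covers all gaussian networks, and all mixed networks with $\kappa\le1/4$. For mixed networks with $3\kappa+\delta/\alpha\ge1$, this variant needs a bound on the neighborhoods of discrete nodes, which we have not removed. Theorem 1 needs no such bound.

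## Appendix: Proof of Consistency

Throughout, $n$ is large and $c>0$ is a constant that may change from line to line. Write $x\lesssim y$ for $x=O(y)$, and $x\ll y$ for $x=O(n^{-\epsilon}y)$ with some fixed $\epsilon>0$. Logarithmic factors do not affect $\ll$. Fix $a\in(\delta,a_0)$ and set

$$t=n^a,\qquad K=t^{1/\alpha},\qquad \ell=(\log n)^{2/\alpha},\qquad Q=\lceil n^{2\kappa}\ell^3\rceil.$$

Since $a<a_0$,

$$K^2t\ll n^{1-2\kappa},\qquad K^2Qt\ll n.\tag{A.1}$$

An event is *likely* if it fails with probability at most $e^{-ct}$. By condition B, an intersection of $O(p^2)$ uniformly likely events is likely.

By condition E4, the $X_j$ have uniformly bounded moments of each order. The probability that one of at most $n$ predictors exceeds $\ell$ is smaller than any power of $n$. By the Cauchy-Schwarz inequality, restricting to the event that all predictors are bounded by $\ell$, or by $K$, therefore changes $H$ by $o(1)$.

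The first two lemmas concern the population only.

**Lemma 1.** *Assume D, E3, and E4. Let $|C|\le Q$, and let $W$ be a set of nodes with $\beta_{ij|C}\ne0$ for all $j\in W$. Then $|W|<Q$ and*

$$|W|\le Q\,\{L_i(C)-L_i(C\cup W)\}.$$

**Proof.** It suffices to treat $1\le|W|\le Q$. In the regression on $C\cup W$, some $j\in W$ has a nonzero coefficient. Otherwise the fit would use $C$ alone and would also be the fit on each $C\cup\{j\}$. By condition D, this coefficient has norm at least $c_0n^{-\kappa}$.

Put $r=1/(\ell\sqrt Q)\le c_0n^{-\kappa}$. If the predictors are bounded by $\ell$ and $|\xi-\xi^*|\le r$, then $|Z(\xi-\xi^*)|\le2$. By equation 2.1, the Hessian of the risk is therefore at least $cI$ on this ball. By convexity, deleting $j$ raises the minimal risk by at least $crn^{-\kappa}\ge c\sqrt\ell/Q$. Repeating until $W$ is empty gives

$$c\sqrt\ell\,|W|/Q\le L_i(C)-L_i(C\cup W).$$

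The right side is bounded, by $EX_i^2/2$ or by the logarithm of the number of levels. Both claims follow because $\ell\to\infty$. □

**Lemma 2.** *Assume the conditions of section 3.2, and let $a>b$. Every component $\Gamma$ of the moral graph has size $N\le Q$, and $KN\ll n^{1-\kappa}$.*

**Proof.** By condition A, $A_j=\Gamma\setminus\{j\}$ for $j\in\Gamma$, so lemma 1 gives $N\le Q$.

The two parents in a v-structure would be adjacent in the moral graph, yet independent given the parents of the later one in a topological order. Hence there are no v-structures. The moral graph is then chordal, because the last node of any cycle has its two cycle neighbors as parents. Choose a clique $S$ that splits $\Gamma$ into pieces of size at most $N/2$. By condition C, $|S|\lesssim t$.

Fix $j\in\Gamma\setminus S$, and let $W\supseteq S$ consist of the nodes of $\Gamma$ outside the piece containing $j$. By condition A, the coefficients on $W\setminus S$ vanish in the regression of $X_j$ on $W$. Thus $L_j(W)=L_j(S)$, and lemma 1 gives

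$$N/2\le QG_j,\qquad G_j:=L_j(\emptyset)-L_j(S).$$

Let $\Delta$ be the difference between the coefficient vectors of these two fits, and let $H$ belong to the fit on $S$. Convexity at the intercept-only fit gives $G_j\le|\operatorname{Cov}(X_j,X_S)|\,|\Delta|$.

We also have $\Delta^TH\Delta\lesssim G_j$. For a continuous response, $\Delta^TH\Delta=2G_j$. For a discrete response, let $\pi$ be the class probabilities fitted on $S$, and let $\pi^0$ be the marginal ones, which are at least $v$ by condition E3. On $[0,1/v]$ we have the familiar bound $x\log^2x\lesssim x\log x-x+1$. Apply it to $x=\pi_r/\pi_r^0$ to get

$$\Delta^TH\Delta\le E\sum_r\pi_r\log^2\frac{\pi_r}{\pi_r^0}\lesssim E\sum_r\pi_r\log\frac{\pi_r}{\pi^0_r}=G_j,$$

where the last equality follows from the score equation $E[Z^T\varepsilon]=0$.

As $H\succeq vI$, the two bounds yield $G_j\lesssim|\operatorname{Cov}(X_j,X_S)|^2$. Sum over $j$ and use $(\Sigma^2)_{kk}\le\lambda_{\max}(\Sigma)\Sigma_{kk}$ to obtain $N(N-|S|)\lesssim Q|S|n^\tau$. By equation A.1,

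$$KN\lesssim Kt+\sqrt{Q\cdot K^2t\cdot n^\tau}\ll n^{1-\kappa}.\qquad\square$$

The next lemma contains all the sampling analysis.

**Lemma 3.** *Assume E3 and E4. Consider the regression of $X_i$ on a nonrandom set of $q\le2Q$ nodes. Suppose that either (i) $q=1$, or (ii) the regression is exact and, if $X_i$ is discrete, $Kq\ll n^{1-\kappa}$. Then it is likely that $\hat\xi$ exists, is unique, and satisfies $\|\hat\xi-\xi^*\|_\infty\ll n^{-\kappa}$.*

**Proof.** By Bernstein's inequality, a centered sum with variance at most $\sigma^2$ and terms bounded by $R$ is likely $O(\sigma\sqrt t+Rt)$. This remains true if each of the $n$ terms is only likely to be bounded by $R$, since truncation shifts the mean by at most $\sigma\sqrt n\,e^{-ct}$.

Index the observations by $m$, and put

$$\Psi_m=\psi''(Z_m\xi^*),\quad J=\sum_mZ_m^T\Psi_mZ_m,\quad U_m=Z_mJ^{-1/2},\quad Y=\sum_mU_m^T\varepsilon_m.$$

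It is likely that all observed predictors are bounded by $K$. Apply the matrix Chernoff inequality to the truncated terms of $J$, for which $R\lesssim K^2Q\ll n/t$. It is then likely that

$$J\succeq cnI,\qquad\max_m|U_m|\le\omega,\tag{A.2}$$

where $\omega$ is a constant multiple of $K\sqrt{Q/n}$. Note that $\omega\sqrt t\ll1$.

*Continuous response.* Here $\hat\xi-\xi^*=J^{-1}\sum_mZ_m^T\varepsilon_m$.

In case i, $\xi^*=H^{-1}E[Z^TX_i]$ is bounded. The terms $Z_m^T\varepsilon_m$ are thus centered, have bounded variance, and are likely $O(K^2)$. The error is likely $O(\sqrt{t/n}+K^2t/n)\ll n^{-\kappa}$.

In case ii, $\varepsilon$ and $Z\xi^*$ are independent with bounded second moments, so $P(|\varepsilon|>2K)\le2P(|X_i|>K)$. Given the predictors, each coordinate of the error is a linear combination of the $\varepsilon_m$. By equation A.2, its weights are $O(\omega/\sqrt n)$ and have sum of squares $O(1/n)$. The coordinate is therefore likely $O(\sqrt{t/n}+K^2t\sqrt Q/n)\ll n^{-\kappa}$.

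*Discrete response.* Let $f(y)$ be the total loss at $\xi^*+J^{-1/2}y$. It is strictly convex, with $f'(0)=-Y$ and $f''(0)=I$. It suffices to find $y$ such that

$$\max_m|U_my|\le1,\qquad\|J^{-1/2}y\|_\infty\ll n^{-\kappa},\qquad|f'(y)|\ll1/\omega.\tag{A.3}$$

Indeed, equation 2.1 then gives $f''\succeq e^{-4}I$ on the ball of radius $1/\omega$ about $y$. So $f$ exceeds $f(y)$ on the boundary and has its minimizer inside. The map $J^{-1/2}$ shrinks this radius to $O(1/(K\sqrt Q))\ll n^{-\kappa}$.

In case i, take $y=0$. The terms $Z_m^T\varepsilon_m$ have bounded variance and are likely $O(K)$, so it is likely that $|Y|\lesssim\sqrt t+Kt/\sqrt n\lesssim\sqrt t\ll1/\omega$.

In case ii, the truncated variables $|Z_m|^4$ are nonnegative, have mean $O(q^2)$, and are $O(K^4Q^2)$. By Bernstein's inequality and equation A.2, it is likely that

$$\sum_m|U_m|^4\lesssim q^2/n+\omega^4t\lesssim q^2/n+1.\tag{A.4}$$

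Condition on predictors satisfying equations A.2 and A.4. Let $\mathcal U$ consist of the normalized nonzero rows of $U_1,\dots,U_n$ and $J^{-1/2}$, with both signs, so that $|\mathcal U|=O(n)$. Put $h=\log n$ and $x=h\sqrt t/2$.

By exactness, for each unit vector $u$, the sum $u\cdot Y$ has variance one and independent centered terms bounded by $2\omega$. Since $\omega x\to0$, we have $P(u\cdot Y>x)\le e^{-x^2/3}$. There are $e^{O(t\log n)}$ sums $w$ of at most $\lceil t\rceil$ elements of $h\,\mathcal U$, repetitions allowed. It is therefore likely that all of them satisfy $w\cdot Y\le x|w|$.

Start from the Newton step $y=Y$. As long as some $u\in\mathcal U$ has $u\cdot y>h$, replace $y$ by $y-hu$. Each replacement lowers $|y|^2$ by at least $h^2$. After $k\le\lceil t\rceil$ replacements, $y=Y-w$ with

$$|w|^2+kh^2\le2w\cdot Y\le2x|w|.$$

Hence $|w|\le2x$ and $k\le x^2/h^2=t/4$. The procedure must therefore stop, and it does so at a point with

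$$|y-Y|\le h\sqrt t,\qquad|U_my|\le h|U_m|,\qquad\|J^{-1/2}y\|_\infty\lesssim h/\sqrt n.$$

This gives the first two requirements in equation A.3. For the third, write

$$f'(y)=y-Y+\sum_mU_m^T(\bar\Psi_m-\Psi_m)U_my,\qquad\bar\Psi_m=\int_0^1\psi''(Z_m\xi^*+sU_my)\,ds.$$

By equation 2.1, the inner product of the $m$th term with a unit vector $z$ is $O(|U_my|^2\,|\Psi_m^{1/2}U_mz|)$. Since $\sum_m|\Psi_m^{1/2}U_mz|^2=1$, the Cauchy-Schwarz inequality and equation A.4 give

$$|f'(y)|\lesssim h\sqrt t+h^2(q/\sqrt n+1)\ll1/\omega.$$

The last step uses $\omega q/\sqrt n\lesssim Kq\sqrt Q/n\ll1$. □

We can now prove the main result.

**Theorem 1.** *Under the conditions of section 3.2, equation 3.1 holds. In particular, $P(\hat E_{mb}=E_{mb})\to1$.*

**Proof.** Take any $a\in(\max\{\delta,b\},a_0)$. By lemma 3(i) and condition D, it is likely that thresholding in step a returns exactly $A_i$ for every $i$. By condition A, $A_i\cup\{i\}$ is the component of $i$, and $B_i$ is empty. As $Q\ll n/\log n$, no set is cut. On this event, each $\hat C_{ij}$ equals a nonrandom set $C_{ij}$.

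If $i$ and $j$ are not adjacent, then $C_{ij}$ contains $S_i$ or $S_j$ and so separates them. Adjacent nodes cannot be separated. Hence $\beta_{ij|C_{ij}}$ is zero for a nonedge and has norm at least $c_0n^{-\kappa}$ for an edge.

The predictor set $C_{ij}\cup\{j\}$ either contains $S_i$ or is a component not containing $i$. In both cases the regression is exact, and lemma 2 supplies the size bounds for lemma 3(ii). It is thus likely that all these coefficients are estimated to within $o(n^{-\kappa})$, in which case step c returns $E_{mb}$. Since $a$ may be taken arbitrarily close to $a_0$, equation 3.1 follows. □

Lemmas 1 and 3 also apply to networks with v-structures. Recall that $C$ *d-separates* two nodes if every path between them has a noncollider in $C$ or a collider with no descendant in $C$. Each node counts as its own ancestor and descendant.

**Theorem 2.** *Consider a gaussian-multinomial Bayesian network in which $\beta_{ij|C}=0$ if and only if $C$ d-separates $i$ and $j$. Assume B, D, E3, and E4. In step c, take as the response the node whose set is used. Then $|A_i\cup B_i|\le n^{2\kappa+o(1)}$ for all $i$. Moreover, $P(\hat E_{mb}=E_{mb})\to1$ provided that, uniformly over the discrete nodes, $|A_i\cup B_i|=O(n^g)$ for some $0\le g<1-\kappa-\delta/\alpha$. This proviso is automatic if $3\kappa+\delta/\alpha<1$, and in particular if $\kappa\le1/4$.*

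**Proof.** Now $A_i$ consists of the other nodes that share an ancestor with $i$. It contains the parents and children of $i$, so $S_i\subseteq A_i\cup B_i$. By lemma 1, $|A_i|<Q$.

Let $C$ be the set of childless nodes in $A_i$. Take $j\in B_i$, and let $k$ be a childless descendant of a node in $A_i\cap A_j$. Since $i$ and $j$ share no ancestor, $k$ is neither of them, and $k\in C\cap A_j$. Choose collider-free paths from $i$ to $k$ and from $j$ to $k$. Follow the first until it meets the second, at $u$, and then follow the second to $j$.

The node $u$ shares an ancestor with $j$, so it is not an ancestor of $i$. It is therefore an ancestor of $k$. The new path has no collider other than possibly $u$, and its noncolliders have children and so lie outside $C$. Thus $\beta_{ij|C}\ne0$ for every $j\in B_i$, and lemma 1 gives $|B_i|<Q$.

Choose $a\in(\delta,a_0)$ with $g+a/\alpha<1-\kappa$. By lemma 3(i), it is likely that steps a and b return $A_i$ and $B_i$ uncut. Each resulting regression in step c contains the blanket of its response. It is therefore exact, and the tested coefficient is nonzero precisely for an edge of the moral graph. Lemma 3(ii) and condition D give consistency. The last assertion follows from $\delta/\alpha<(1-2\kappa)/2$. □

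## References

Agmon, S. (1954). The relaxation method for linear inequalities. *Canadian Journal of Mathematics*, 6, 382–392.

Bach, F. (2010). Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 4, 384–414.

Bresler, G. (2015). Efficiently learning Ising models on arbitrary graphs. In *Proceedings of the 47th ACM Symposium on Theory of Computing* (pp. 771–782).

Fan, J., & Song, R. (2010). Sure independence screening in generalized linear models with NP-dimensionality. *Annals of Statistics*, 38, 3567–3604.

Gilbert, J. R., Rose, D. J., & Edenbrandt, A. (1984). A separator theorem for chordal graphs. *SIAM Journal on Algebraic and Discrete Methods*, 5, 306–313.

Kalisch, M., & Bühlmann, P. (2007). Estimating high-dimensional directed acyclic graphs with the PC-algorithm. *Journal of Machine Learning Research*, 8, 613–636.

Lee, J., & Hastie, T. (2015). Learning the structure of mixed graphical models. *Journal of Computational and Graphical Statistics*, 24, 230–253.

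Liang, F., Song, Q., & Qiu, P. (2015). An equivalent measure of partial correlation coefficients for high dimensional gaussian graphical models. *Journal of the American Statistical Association*, 110, 1248–1265.

Littlestone, N., & Warmuth, M. (1986). *Relating data compression and learnability*. Technical report, University of California, Santa Cruz.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 389–434.

Wang, H. (2009). Forward regression for ultra-high dimensional variable screening. *Journal of the American Statistical Association*, 104, 1512–1524.

Xu, S., Jia, B., & Liang, F. (2019). Learning moral graphs in construction of high-dimensional Bayesian networks for mixed data. *Neural Computation*, 31, 1183–1214.
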